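# Tight Bounds for the Local Elimination of Path Dependency

Claude

*Autonomous unpublished manuscript*

**Abstract:** Algorithm DEAH of Zhu, Meng, Chen, Wang and Ma seeks a basis path set in a fully connected network with skip connections. It selects independent substructures and removes the dependencies between their paths, two substructures at a time. We give a network of depth 5 on which its output is dependent. We then determine what can be gained by examining $k$ substructures at a time.

Take the worst case over networks of depth $L$ and width at most $W\ge2$, and over maximal independent selections. The best such elimination then keeps $\Theta(g)$ times as many paths as a basis. Here $g$ is the largest edge-to-vertex ratio of a bipartite graph of girth greater than $k$ with at most $L$ vertices and $WL$ edges. For pairs the factor is $\Theta(\min\{\sqrt{WL},L\})$, and DEAH's own selection rule, with ties broken at random, attains it in expectation. The proofs rest on an exact formula, which also identifies the selections for which pairs suffice.

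# 1 Introduction

The $\mathcal G$-SGD algorithm of Meng et al. [1] trains a ReLU network through the values of a set of basis paths. In a network with $m$ edges and $H$ hidden nodes, the paths span a space of dimension $d=m-H$. This count goes back to the cyclomatic number used by McCabe [2]. Verbockhaven [3] recently gave an elementary proof for general acyclic networks.

Zhu et al. [4] introduced a hierarchical method for networks with skip connections. It selects independent substructures without skips, finds a basis in each, and takes the union. Their method requires the substructures to share no edges. Algorithm DEAH [5] was designed to lift this requirement by discarding paths from the union. Its analysis rests on Claim 2 of [5], according to which removing the dependencies between pairs of substructures removes them all. Path subdivision chains then reduce the number of pairs to be examined.

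This paper shows that the claim fails, and asks whether examining more substructures at once repairs the method. We attach a bipartite *transition graph* to each layer. The dependencies that survive correspond to long cycles of these graphs, so the question becomes one of extremal graph theory.

Transition graphs are analogous to the extension graphs of Berthé et al. [6], whose acyclicity and connectedness govern freeness and generation in free groups. We also use a Hoeffding-type decomposition [7], the deletion of short cycles familiar from graph spanners [8], and the Magnus expansion [9]. We know of no earlier counterexample to [5] and no earlier bound on the surplus left by local elimination.

The contributions are as follows.

(i) DEAH returns a dependent set on an explicit network, contrary to Theorem 1 of [5] (Claim 1).

(ii) We give an exact formula for the fewest paths that elimination among $k$ substructures can leave (Theorem 1). For $L\ge5$, it reaches a basis for every network and every maximal selection if and only if $k\ge2\lfloor L/2\rfloor$ (Theorem 2).

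(iii) We determine the worst-case loss up to absolute constants for all $k,L,W\ge2$, in terms of the density of graphs of large girth (Theorem 3). For pairs, DEAH's selection rule with random ties already attains it in expectation (Theorem 4).

(iv) For maximal selections covered by $T$ path subdivision chains, with depth and width unrestricted, the worst-case loss lies between $T/4$ and $T$ for every $k\ge2$ (Theorem 5).

These lower bounds concern the elimination method. Finding a basis is itself easy, and Section 4.1 gives a selection for which pairs suffice.

# 2 Preliminary

A network $G=(V,E)$ of depth $L$ has layers $O^0,\dots,O^L$ of widths $W_l=|O^l|\ge1$. Its edges are described by a set $E^S$ of *connections* $(i,j)$ with $i<j$. Each connection joins every node of $O^i$ to every node of $O^j$. All pairs $(l,l+1)$ are connections, and the other connections are *skips*.

Let $P$ be the set of paths from $O^0$ to $O^L$. We identify a path with its edge incidence vector and work over $\mathbb Q$. The span of $P$ has dimension $d=m-H$ [3, Theorem 2].

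**Definition 1** (substructure path, selection) A substructure path is a path from $0$ to $L$ in the graph $G^S=(\{0,\dots,L\},E^S)$. These paths form the set $P^S$, and $p_0=(0,1,\dots,L)$ is the underlying path. A *selection* is a linearly independent set $\mathcal S=\{p_0,\dots,p_{R-1}\}\subseteq P^S$. It is *maximal* if it spans $P^S$.

By the dimension formula applied to $G^S$, a selection is maximal exactly when $R$ is one more than the number of skips. Let $P_r\subseteq P$ consist of the paths with layer sequence $p_r$, and let $V_r$ be its span. Put $d_{\mathcal S}=\dim\sum_rV_r\le d$.

**Definition 2** (path subdivision) [5] A substructure path $q\ne p$ is a subdivision of $p$ if it visits every layer that $p$ visits. The subdivisions of $p$ form the set $U_p$. A *path subdivision chain* is a set of substructure paths totally ordered by subdivision.

**Definition 3** (transition graph) If $i,l,j$ are successive layers of a substructure path, then $(i,j)$ is its *transition* at $l$. The transition graph $\Gamma_l$ of a selection is the simple bipartite graph whose edges are the transitions of its members at $l$. Its vertices are the endpoints of these edges.

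For a bipartite graph $F$, write $v(F)$ and $e(F)$ for its numbers of vertices and edges. Its *density* is $e(F)/v(F)$. Let $\operatorname{rk}F$ be $v(F)$ minus the number of components. Then $v(\Gamma_l)\le2\operatorname{rk}\Gamma_l$, since $\Gamma_l$ has no isolated vertex.

The linear map sending each edge to the sum of its endpoints has rank $\operatorname{rk}F$. Its kernel $Z(F)$ is spanned by the cycles of $F$, taken with alternating signs. Let $Z_k(F)$ be the span of the cycles of length at most $k$, and put
$$\delta_k(F)=\dim Z(F)-\dim Z_k(F).$$

# 3 Problem Statement

### 3.1 The Local Elimination Problem

Let $B_r\subseteq P_r$ be any set spanning $V_r$. A *relation* is a formal linear combination of paths in $\bigcup_rP_r$ whose edge vector is zero. Its *order* is the number of sets $P_r$ that it involves. Let $K_k$ be the span of the relations of order at most $k$.

**Definition 4** ($k$-local elimination) A $k$-local elimination replaces $\bigcup_rB_r$ by a subset $B$ such that every discarded path is congruent modulo $K_k$ to a formal combination of paths in $B$. The smallest possible $|B|$ is denoted by $N_k$.

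This covers any procedure that discards paths one at a time, each time because the path is represented by remaining paths within $k$ substructures, its own included. A representation may also use paths that were eliminated earlier, provided that the reasoning is not circular. We allow rational coefficients and unlimited computation, which only strengthens the lower bounds.

Since $\bigcup_rB_r$ spans all formal combinations modulo $K_1$, we have
$$N_k=\dim\big(\mathbb Q^{\bigcup_rP_r}/K_k\big).\tag{1}$$
In particular, $N_k$ does not depend on the sets $B_r$. For $k,L,W\ge2$, the problem is to determine
$$\rho_k(L,W)=\max N_k/d,$$
where the maximum is over networks of depth $L$ with all widths at most $W$, and over their maximal selections.

### 3.2 Path Dependency among Four Independent Substructures

We need the following features of DEAH.

- **Step 1** starts with $p_0$ and scans the other substructure paths in order of decreasing $|U_p|$. It accepts each path that increases the rank, with one possible exception. That exception requires the path to be tied with its predecessor and to lie in $U_q$ for an earlier path $q$.
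- **Step 2** computes a basis $B_r$ for each accepted path.
- **Step 3** compares pairs of distinct substructures by the procedure SDVChain. A path of $B_r$ can be discarded only if another path of $B_r$ agrees with it on all connections that the pair does not share.

The justification of Step 3 in [5] uses only relations of order 2.

**Claim 1** There is a network of depth 5 with $d=7$ on which DEAH outputs 8 paths, one of which is obtained from the others by path addition and removal.

**Proof:** Take the skips $(0,2)$, $(0,3)$ and $(3,5)$. Let $O^3=\{a,b\}$, and give all other layers width 1. Then $m=12$ and $H=5$. The six substructure paths are:

| Path | Number of subdivisions | Transition at layer 3 |
|---|---|---|
| $p_1=(0,3,5)$ | 5 | $(0,5)$ |
| $p_2=(0,2,3,5)$ | 3 | $(2,5)$ |
| $p_3=(0,3,4,5)$ | 2 | $(0,4)$ |
| $(0,2,3,4,5)$ | 1 | $(2,4)$ |
| $(0,1,2,3,5)$ | 1 | $(2,5)$ |
| $p_0=(0,1,2,3,4,5)$ | 0 | $(2,4)$ |

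Among $p_0,\dots,p_3$, only $p_0$ uses $(0,1)$, only $p_2$ uses $(0,2)$, and $p_1\ne p_3$. These four paths are therefore independent. Step 1 accepts them and stops before it meets a tie.

Step 2 gives $B_r=\{p_r^a,p_r^b\}$, the two paths through $a$ and $b$. The four transitions are distinct. Hence, in any pair, each substructure has a connection at layer 3 that the other lacks, and its two paths differ on that connection. So Step 3 discards nothing.

The difference $p_r^a-p_r^b$ is the sum of a term determined by the connection entering layer 3 and a term determined by the connection leaving it. Therefore
$$(p_0^a-p_0^b)+(p_1^a-p_1^b)=(p_2^a-p_2^b)+(p_3^a-p_3^b).$$
Solving for $p_0^a$ and performing the additions before the removals proves the claim. ∎

Here $\Gamma_3$ is a 4-cycle. The next section shows that such cycles are the only obstruction.

# 4 Bounds for Local Elimination

### 4.1 The Exact Surplus

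**Theorem 1** For every selection there is an integer $D\ge R$ such that, for all $k\ge2$,
$$d_{\mathcal S}=D+\sum_{l=1}^{L-1}(W_l-1)\operatorname{rk}\Gamma_l,\qquad N_k=d_{\mathcal S}+\sum_{l=1}^{L-1}(W_l-1)\,\delta_k(\Gamma_l).$$
If the selection is maximal, then $d_{\mathcal S}=d$.

**Proof:** Modulo $K_1$, the formal combinations form the external direct sum $\bigoplus_rV_r$. Consider the sum map $\bigoplus_rV_r\to\mathbb Q^E$. By (1), $N_k-d_{\mathcal S}$ is the dimension of its kernel modulo the span of the kernel elements that involve at most $k$ substructures.

Fix a node $o_l$ in each layer and call the other nodes *free*. For $x\in O^l$, put $\bar x=x-o_l\in\mathbb Q^{O^l}$. Writing an edge $(x,y)$ as $x\otimes y$, we have
$$\mathbb Q^E=\bigoplus_{(i,j)\in E^S}\mathbb Q^{O^i}\otimes\mathbb Q^{O^j}.$$
This space is the direct sum of the following subspaces:

- $X_0$, with basis $o_i\otimes o_j$ for $(i,j)\in E^S$;
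- for each free node $x\in O^l$, a space $X_x$ with basis $o_i\otimes\bar x$ for $(i,l)\in E^S$ and $\bar x\otimes o_j$ for $(l,j)\in E^S$;
- for each edge $(x,y)$ between free nodes, the line $X_{xy}$ spanned by $\bar x\otimes\bar y$.

Identify $p_r$ with its copy through the nodes $o_l$. If $x\in O^l$ and $i,l,j$ are successive on $p_r$, put
$$\theta_r(x)=o_i\otimes\bar x+\bar x\otimes o_j.$$
Omit the first term when $l=0$ and the second when $l=L$. The path of $P_r$ through the nodes $x_l$ equals
$$p_r+\sum_{l\in p_r}\theta_r(x_l)+\sum_{(i,j)\in p_r}\bar x_i\otimes\bar x_j.$$
Apply this to paths with no free node, with one free node, and with two adjacent free nodes. It follows that $V_r$ has a basis consisting of $p_r$, the vectors $\theta_r(x)$ for free nodes in its layers, and the vectors $\bar x\otimes\bar y$ for edges between free nodes in its connections.

These basis vectors lie in different summands. Hence every kernel element splits into kernel elements of the individual summands, and no part involves more substructures than the whole. We may therefore treat the summands separately.

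**Case 1.** In $X_0$, the vectors $p_r$ are independent. They have rank $R$ and satisfy no relation.

**Case 2.** In $X_{xy}$, or in $X_x$ for an input or output node $x$, each vector that occurs belongs to the listed basis. All relations are generated by equalities between two vectors, which have order 2.

**Case 3.** Let $x$ be a free node of a hidden layer $l$. Then $\theta_r(x)$ is the incidence vector of the transition of $p_r$ at $l$, so these vectors have rank $\operatorname{rk}\Gamma_l$. Relations of order 2 identify substructures with the same transition. After this identification, the relation space is $Z(\Gamma_l)$.

A relation of order at most $k$ is supported on at most $k$ edges, so it lies in $Z_k(\Gamma_l)$. Conversely, a cycle of length at most $k$ gives a relation of order at most $k$. This summand thus contributes $\delta_k(\Gamma_l)$ to $N_k-d_{\mathcal S}$.

Let $D$ be the total rank in Cases 1 and 2. Since layer $l$ has $W_l-1$ free nodes, both formulas follow.

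For the last assertion we argue as in [5]. Given $p\in P$, extend its nodes to a choice of one node in every layer. These nodes induce a copy of $G^S$. If $\mathcal S$ is maximal, then $p$ is a combination of the copies of the $p_r$ there. ∎

We will use Theorem 1 in the form
$$N_k=D+\sum_{l=1}^{L-1}(W_l-1)\big(e(\Gamma_l)-\dim Z_k(\Gamma_l)\big).\tag{2}$$

For a maximal selection, pairs suffice exactly when $\Gamma_l$ is a forest at every hidden layer of width at least 2. One such selection always exists: take $p_0$ and all paths that use exactly one skip. Every transition at $l$ then contains $l-1$ or $l+1$, so $\Gamma_l$ is a tree. Without control over the selection, no fixed $k$ suffices.

**Theorem 2** Let $L\ge5$ and $k,W\ge2$. Then $\rho_k(L,W)=1$ if and only if $k\ge2\lfloor L/2\rfloor$.

**Proof:** The sides of $\Gamma_l$ have at most $l$ and $L-l$ vertices. Its cycles therefore have length at most $2\lfloor L/2\rfloor$, and Theorem 1 gives sufficiency.

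For necessity, put $n=\lfloor L/2\rfloor$ and $l=L-n\ge3$. Let
$$I=\{0,\dots,n-2\}\cup\{l-1\},\qquad J=\{l+1,\dots,L\}.$$
Connect every layer of $I$ to $l$, connect $l$ to every layer of $J$, and add the skip $(0,2)$. There are $2n-1$ skips. Give layer $l$ width 2 and the others width 1.

Choose a cycle $C$ of length $2n$ that alternates between $I$ and $J$ and contains $(l-1,l+1)$. For each edge $(i,j)$ of $C$, take the path
$$\pi(i,j)=(0,1,\dots,i,\ l,\ j,j+1,\dots,L).\tag{3}$$
One of these is $p_0$. From the path belonging to the other edge of $C$ at $l-1$, delete layer 1.

Consider a linear relation among these $2n$ paths. The connections at $l$ force its coefficients to be a multiple of the alternating signs on $C$. Only one path uses $(0,2)$, so the multiple is zero. The paths thus form a maximal selection with $\Gamma_l=C$. For $k<2n$, Theorem 1 gives $N_k=d+1$. ∎

### 4.2 The Worst-Case Ratio

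**Theorem 3** Let $k,L,W\ge2$. Let $g$ be the largest density of a bipartite graph with at most $L$ vertices, at most $WL$ edges, and no cycle of length at most $k$. Then
$$g/7200\le\rho_k(L,W)\le6g.$$

The lower bound uses the following network $G(n,s)$, defined for integers $2\le n\le L/10$ and $1\le s\le n$.

- A *route block* has successive layers $c,w_1,u_1,w_2,\dots,u_n,w_{n+1},c'$. Its skips are $(c,u_\alpha)$, $(u_\alpha,c')$ and $(w_\alpha,w_{\alpha+1})$ for $1\le\alpha\le n$. *Route* $\alpha$ is the path $(c,u_\alpha,c')$.
- A *tag block* has successive layers $c,y_1,\dots,y_s,z_1,\dots,z_s,c'$. Two layers are connected if both lie in the interval $[c,y_s]$, both in $[y_1,z_s]$, or both in $[z_1,c']$. The $s^2$ paths $(c,y_\alpha,z_\beta,c')$ are the *tags*.

Put $h=\lfloor L/(9n)\rfloor\ge L/(18n)$. Place $h+1$ route blocks and then one tag block in series, identifying the last layer of each block with the first layer of the next. Their total depth is
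$$(h+1)(2n+2)+2s+1\le9hn\le L.$$
Append layers without skips to reach depth $L$. The $h$ layers shared by two route blocks are the *hubs*. They have width $W$, and all other layers have width 1.

The route blocks have $3n(h+1)\le L$ skips, and the tag block has fewer than $2s^2$. No connection joins two hubs. Hence
$$d\le m\le2WL+2s^2.\tag{4}$$

A *top path* is a substructure path that takes a route in every route block and a tag in the tag block. No top path uses the connection $(0,1)$ of $p_0$, and each tag has its own connection $(y_\alpha,z_\beta)$. This gives the following fact.

**Property 1** A top path is not in the span of $p_0$ and the top paths with other tags.

**Proof of Theorem 3:** *Upper bound.* A single edge shows that $g\ge1/2$. In $\Gamma_l$, repeatedly delete an edge that lies on a cycle of length at most $k$, until a graph $F_l$ without such cycles remains. The cycles used are linearly independent, because each contains an edge absent from all later ones. So (2) gives
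$$N_k\le D+\sum_l(W_l-1)\,e(F_l).$$

Put $\lambda=WL/(2g)$. Call a transition $(i,j)$ *short* if $j-i\le\lambda$, and *long* otherwise.

The short edges of $F_l$ have $v$ endpoints in all, where $v\le L$ and $v<2\lambda$. If there were more than $WL$ short edges, then $WL$ of them would form a graph of density at least $WL/v>g$, contrary to the definition of $g$. Thus there are at most $WL$ of them. The definition of $g$ now bounds their number by $gv\le2g\operatorname{rk}\Gamma_l$.

Along one substructure path, the lengths $j-i$ of the transitions sum to at most $2L$. Each path therefore has at most $2L/\lambda=4g/W$ long transitions. All the graphs $F_l$ together have at most $4gR/W$ long edges. Using $R\le D$ and $1\le2g$, we obtain
$$N_k\le D+4gR+2g\sum_l(W_l-1)\operatorname{rk}\Gamma_l\le6g\,d_{\mathcal S}\le6g\,d.$$

*Lower bound.* If $L<40$, then $g\le L/4<10$, and $\rho_k\ge1$ is enough. Let $L\ge40$ and take a graph attaining $g$. If it has more than $\lfloor L/10\rfloor$ vertices, a random induced subgraph on that many vertices has expected density at least
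$$g\,(\lfloor L/10\rfloor-1)/L\ge g/20.$$
In either case there is a bipartite graph $F$ without cycles of length at most $k$ that has $n$ vertices and $e$ edges, where
$$2\le n\le L/10,\qquad e\le WL,\qquad e/n\ge g/20.$$
Put $s=\lceil\sqrt e\,\rceil\le n$ and consider $G(n,s)$. Since $s^2\le4e$, inequality (4) gives $d\le10WL$.

Number the vertices of $F$ from 1 to $n$. For each edge $\alpha\beta$, with $\alpha$ on the left side, take a top path whose successive routes are $\alpha,\beta,\alpha,\beta,\dots$. Give these $e$ paths distinct tags. By Property 1, they form a selection together with $p_0$. At every hub $l$, their transitions form a copy of $F$, and $p_0$ contributes the disjoint edge $(l-1,l+1)$.

We must extend this selection without creating short cycles. At each hub, add all remaining neighbouring layers as vertices. Then join the components by bridges that respect the bipartition. The resulting graph $F_l^+$ is connected and has no cycle of length at most $k$. At every other hidden layer, let $F_l^+$ consist of all possible transitions.

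By Lemma 1 (Appendix A), the substructure paths whose transitions lie in the graphs $F_l^+$ span $P^S$. We can therefore extend our selection to a maximal one using only such paths. At every hub we then have $e(\Gamma_l)\ge e$ and $Z_k(\Gamma_l)=0$. By (2),
$$N_k\ge(W-1)he\ge\frac W2\cdot\frac L{18}\cdot\frac g{20}\ge\frac{g\,d}{7200}.\qquad∎$$

The girth conjecture of Erdős [10] for an integer $t\ge1$ asserts that there are graphs with $n$ vertices, $\Omega(n^{1+1/t})$ edges and no cycle of length at most $2t$. It holds for $t=1,2,3,5$, by complete bipartite graphs, incidence graphs of projective planes, and the graphs of Benson [11].

**Corollary 1** Let $k,L,W\ge2$ and $t=\lfloor k/2\rfloor$.

(a) We have $\rho_k(L,W)\le6\min\{(WL)^{1/(t+1)},L^{1/t}\}$.

(b) For fixed $k$, this bound is tight up to a constant for all $L,W$ if and only if the girth conjecture holds for $t$.

(c) Let $k$ and $W$ depend on $L$. As $L\to\infty$, the ratio $\rho_k(L,W)$ stays bounded if and only if $k=\Omega(\log L)$.

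**Proof:** (a) By the Moore bound [12], a graph on $v$ vertices without cycles of length at most $2t$ has density at most $v^{1/t}$. A graph attaining $g$ therefore satisfies $g^t\le v\le L$ and $g^{t+1}\le gv\le WL$.

(b) Assume the conjecture and put $n=\lfloor\min\{L,(WL)^{t/(t+1)}\}\rfloor$. Every graph has a bipartite subgraph with at least half its edges. We thus get an admissible graph with $\Omega(n^{1+1/t})$ edges and at most $n^{1+1/t}\le WL$ edges. Hence $g=\Omega(n^{1/t})$.

Conversely, tightness at $W=L$ gives a graph of density $g=\Omega(L^{1/t})$ on at most $L$ vertices. It has at least $g^{t+1}=\Omega(L^{1+1/t})$ edges.

(c) Sufficiency follows from (a). For necessity, Erdős and Sachs [13] give, for every $r\ge3$, an $r$-regular graph of girth greater than $k$ on at most $4r^k$ vertices. Suppose $k=o(\log L)$ along a sequence of depths. For each fixed $r$, this graph eventually has at most $L$ vertices and $L$ edges. A bipartite subgraph then gives $g\ge r/4$. ∎

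In particular, the following orders of growth of $\rho_k(L,W)$ hold unconditionally.

| $k$ | 2, 3 | 4, 5 | 6, 7 | 10, 11 |
|---|---|---|---|---|
| $W=2$ | $L^{1/2}$ | $L^{1/3}$ | $L^{1/4}$ | $L^{1/6}$ |
| $W\ge L$ | $L$ | $L^{1/2}$ | $L^{1/3}$ | $L^{1/5}$ |

### 4.3 The Selection Rule and the Chains of DEAH

Theorem 3 allows an adversary to choose the selection. For pairs, DEAH's own rule already gives the worst order of growth. The order among ties is left open in [5], and we take it to be uniformly random.

**Theorem 4** For all $L\ge20$ and $W\ge2$, there is a network of depth $L$ and maximum width $W$ with the following property. If Step 1 of DEAH orders tied paths uniformly at random, the paths it accepts satisfy
$$\mathbb E\,N_2=\mathbb E\,N_3\ge c\,\min\{\sqrt{WL},L\}\,d,$$
where $c>0$ is an absolute constant.

**Proof:** Take $G(n,n)$ with $n=\lfloor\min\{\sqrt{WL},L/10\}\rfloor$. By (4), $d\le4WL$. By Lemma 2 (Appendix A), the top paths are exactly the paths with largest $|U_p|$, and none belongs to any $U_q$. Step 1 therefore scans them first and accepts each one that increases the rank.

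Generate their random order by drawing independent uniform top paths $q_1,q_2,\dots$ and listing them by first appearance. Fix a hub $l$. The tag of $q_i$ is uniform on $n^2$ values, and so is its transition at $l$. With probability at least $1-2(i-1)/n^2$, neither has occurred before. In that case $q_i$ is accepted by Property 1, and it adds an edge to $\Gamma_l$. Thus
$$\mathbb E\,e(\Gamma_l)\ge\sum_{i=1}^{\lceil n^2/2\rceil}\Big(1-\frac{2(i-1)}{n^2}\Big)\ge\frac{n^2}4.$$
Paths accepted later can only add edges. A simple bipartite graph has $Z_2=Z_3=0$, so (2) gives
$$\mathbb E\,N_2=\mathbb E\,N_3\ge(W-1)h\,\frac{n^2}4\ge\frac{WLn}{144}\ge\frac{n\,d}{576}.$$
Finally, $n\ge\min\{\sqrt{WL},L\}/20$. ∎

DEAH also arranges its selection into path subdivision chains. Their number bounds the loss, and raising $k$ improves this bound by at most a constant factor.

**Theorem 5** Let $k\ge2$ and $T\ge1$. A selection covered by $T$ path subdivision chains satisfies $N_k\le Td$. Conversely, some network, with depth and width depending on $k$ and $T$, has a maximal selection covered by at most $T$ chains for which $N_k\ge Td/4$.

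The proof is in Appendix B.

# 5 Conclusion

The dependencies that pairs of independent substructures cannot detect are exactly those given by cycles of the transition graphs at layers of width at least 2. A single 4-cycle makes DEAH return a dependent set. For every fixed $k$, the worst-case loss of $k$-local elimination is polynomial in the depth, even at width 2. The hierarchical method should therefore be repaired in its selection step: once the transition graphs are forests, pairwise elimination suffices.

## Appendix A

**Lemma 1** For each hidden layer $l$, let $F_l^+$ be a connected bipartite graph with sides $\{i:(i,l)\in E^S\}$ and $\{j:(l,j)\in E^S\}$. Call a path of $G^S$ *admissible* if each of its transitions belongs to the corresponding $F_l^+$. Then the admissible substructure paths span $P^S$.

**Proof:** Suppose $\varphi:E^S\to\mathbb Q$ sums to zero along every admissible substructure path. It suffices to show that it sums to zero along every substructure path.

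No $F_l^+$ has an isolated vertex. So every connection $(i,j)$ extends admissibly back to $0$ and forward to $L$. Any backward extension can be combined with any forward extension. Consequently, the sum of $\varphi$ along an admissible path that starts at $0$ and ends with $(i,j)$ depends only on $(i,j)$. Call this sum $\sigma(i,j)$.

For each edge $(i,j)$ of $F_l^+$, we have
$$\sigma(i,l)=\sigma(l,j)-\varphi(l,j).$$
By connectedness, all the numbers $\sigma(i,l)$ and $\sigma(l,j)-\varphi(l,j)$ have a common value $\psi(l)$. Also $\sigma(i,L)=0$ and $\sigma(0,j)=\varphi(0,j)$. Setting $\psi(0)=\psi(L)=0$, we get $\varphi(i,j)=\psi(j)-\psi(i)$ for every connection. The sum along any substructure path telescopes to zero. ∎

**Lemma 2** In $G(n,s)$, the substructure paths maximizing $|U_p|$ are exactly the top paths. No top path is a subdivision of another substructure path.

**Proof:** Let $\mu(i,j)$ count the paths from $i$ to $j$ in $G^S$. Then
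$$|U_p|+1=\prod_{(i,j)\in p}\mu(i,j).$$
Call this product the weight. It can be maximized in each block separately.

In a route block, induction gives $\mu(c,w_\alpha)=2^\alpha-1$ and $\mu(c,u_\alpha)=2^\alpha$. By symmetry, $\mu(u_\alpha,c')=2^{n+1-\alpha}$. Every route therefore has weight $2^{n+1}$.

Any other crossing begins with $(c,u_\alpha)$, or with $(c,w_1)$, in which case we put $\alpha=0$. It ends with $(u_\beta,c')$, or with $(w_{n+1},c')$, in which case we put $\beta=n+1$. Here $\alpha<\beta$. Between $w_{\alpha+1}$ and $w_\beta$ it uses at most $\beta-\alpha-1$ skips, each of weight 2. Its weight is at most
$$2^\alpha\,2^{\beta-\alpha-1}\,2^{n+1-\beta}=2^n.$$

In the tag block, every connection $(i,j)$ spans an interval in which all pairs are connected. Hence $\mu(i,j)=2^{j-i-1}$, and a crossing with $r$ connections has weight $2^{2s+1-r}$. We have $r\ge3$, with equality exactly for the tags.

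Finally, $p\in U_q$ implies $U_p\subsetneq U_q$, which is impossible for a maximizer $p$. ∎

## Appendix B

**Lemma 3** For $k\ge2$ and $T\ge1$, there is a connected bipartite graph of density at least $2T/5$ without cycles of length at most $k$. Moreover, its sides can be linearly ordered so that its edges split into at most $T$ order-preserving matchings.

**Proof:** We use the Magnus expansion [9]. Consider integer polynomials in noncommuting variables $\xi_1,\dots,\xi_T$, with all monomials of degree greater than $k$ set to zero. Polynomials with constant term 1 are invertible.

Let $\Phi$ consist of the polynomials with constant term 1 whose coefficients in each degree $1\le j\le k$ lie in $\{1,\dots,M^j\}$. Take two copies of $\Phi$. Join $f$ on the left to $f(1+\xi_\tau)$ on the right, with colour $\tau$, whenever this product lies in $\Phi$. Each colour is a matching, and different colours give different edges.

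The multiplication raises each coefficient of degree $j$ by at most $M^{j-1}$. For large $M$, each colour thus has at least $4|\Phi|/5$ edges. The graph then has density at least $2T/5$.

Order $\Phi$ lexicographically by coefficients, listing monomials in order of degree. Multiplication by $1+\xi_\tau$ preserves the lowest-degree part of a nonzero difference. So every matching preserves the order.

A cycle of length $\ell\le k$ would give
$$(1+\xi_{\tau_1})(1+\xi_{\tau_2})^{-1}\cdots(1+\xi_{\tau_\ell})^{-1}=1,$$
with consecutive colours distinct. The monomial $\xi_{\tau_1}\cdots\xi_{\tau_\ell}$ has no equal adjacent letters, so it arises only by taking the linear term of every factor. Its coefficient on the left is $\pm1$, a contradiction. A component of largest density proves the lemma. ∎

**Proof of Theorem 5:** Move along one chain from coarser to finer paths. In the transition $(i,j)$ at a layer $l$, the index $i$ never decreases and $j$ never increases. Every new transition thus has a new endpoint, so the chain contributes a forest to $\Gamma_l$. Therefore $e(\Gamma_l)\le T\operatorname{rk}\Gamma_l$. Equation (2) and Theorem 1 give $N_k\le Td$.

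For the converse, take the graph of Lemma 3, with $v$ vertices and $e$ edges. Begin with a network of depth $v+2$. Choose $l$ so that the left vertices can be placed, in increasing order, on the layers $0,\dots,l-2$. Place the right vertices, in decreasing order, on the layers $l+2,\dots,v+2$. The edges of each colour are now nested intervals $[i,j]$.

Let $(i_1,j_1)$ be the innermost edge of some colour. Add the edges $(l-1,j_1)$ and $(l-1,l+1)$ to that colour. The new graph $F$ is connected, has $v+2$ vertices and $e+2$ edges, and has no new cycle. Each colour is still nested.

Connect every earlier layer to $l$, and connect $l$ to every later layer. This uses $v$ skips. The paths $\pi(i,j)$ of (3), for $(i,j)\in E(F)$, include $p_0$ and form at most $T$ chains. Let $A$ be the matrix with these paths as rows. Its columns at layer $l$ form the incidence matrix of $F$, and the network has $v$ skips, so $A$ has rank $v+1$. Its column space contains the all-ones vector.

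It remains to make the paths independent. For each edge $f\ne(l-1,l+1)$ of $F$, let $\chi_f$ indicate the edges of the same colour whose intervals contain that of $f$. These $e+1$ vectors are triangular within each colour and vanish at $(l-1,l+1)$. Together with the all-ones vector, they form a basis of $\mathbb Q^{E(F)}$. We can therefore choose $e+1-v$ of them that extend the column space of $A$ to the whole space.

For each chosen $\chi_f$, append two layers at the output end, with a skip over the first of them. Let exactly the paths indicated by $\chi_f$ take this skip. Within a chain, a coarser path takes the skip whenever a finer one does, so the chains are preserved. The underlying path takes no skip. The $e+2$ paths are now independent and the network has $e+1$ skips. They form a maximal selection with $\Gamma_l=F$.

Give layer $l$ width $W$ and all other layers width 1. Then $D=R=e+2$ in Theorem 1, and as $W\to\infty$,
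$$\frac{N_k}{d}=\frac{W(e+2)}{e+2+(W-1)(v+1)}\longrightarrow\frac{e+2}{v+1}\ge\frac23\cdot\frac ev>\frac T4.\qquad∎$$
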